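# Noise-Adaptive Identification with Minimax Rates for Multivariate Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a linear system with $d$ outputs can be learned from one trajectory of length $T$ when the noise has an unknown log-concave law. The loss is the squared Hellinger distance between the noise and its translate by the prediction error. A learner who knows the law achieves a loss of order $1/T$, up to logarithms. We show that this remains possible without knowing the law if $d=1$, while for every $d\ge2$ the minimax rate is $T^{-(d+3)/(2d+2)}$, up to logarithms. The same rate is minimax for estimating the system matrix in operator norm when the noise is uniform on an unknown convex body. The estimator tests whether the residuals are independent of the regressors. It needs neither symmetry nor mixing, and it covers marginally stable systems.

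**Index Terms:** system identification, adaptive estimation, minimax rates, log-concave noise, dependence measures

## I. Introduction

Learning a linear system from a single trajectory is a basic problem of machine learning and control. For stable systems, least squares has an error of order $T^{-1/2}$ [1], but the shape of the noise can carry much more information. If the noise is uniform on a cube, set-membership estimation has an error of order $1/T$, up to logarithms [2], and this is optimal [3]. Such methods are given the shape of the support [2], [4], and likelihood methods are given a parametric noise model [5]. We ask how much of this gain survives when the noise law is unknown.

For smooth densities, classical adaptive estimators lose nothing asymptotically [6], [7]. Without smoothness, the benchmark is the two-point testing rate, which is determined by the Hellinger distance between translates of the noise. Following [8], Compton and Valiant [9] attained it, up to logarithms, for scalar location estimation with symmetric log-concave noises and their mixtures. Compton and Schramm [10] studied the same benchmark in linear regression with scalar responses. These results leave open whether it is attainable for vector-valued noise or for dynamical systems, and what the best rate is if it is not.

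We settle both questions for log-concave noise in every fixed dimension, up to logarithmic factors. In squared Hellinger loss, not knowing the noise law costs a factor
$$T^{(d-1)/(2d+2)}.$$
The resulting rate, $T^{-(d+3)/(2d+2)}$, is faster for $d\ge2$ than any rate at which the noise law itself can be learned [11]. For example, under uniform noise on an unknown planar convex body, the system matrix can be estimated at rate $T^{-5/6}$ and no faster. The same exponent is known to govern the estimation of the volume of a convex body [12], [13].

Several ingredients have precedents. Estimation by making residuals independent of regressors goes back to Manski [14]. Running a dependence test on the reconstructed noises at each point of a preliminary confidence region is a technique of [15], and sample splitting for adaptation is used in [6]. Square roots of interval counts serve as witnesses of Hellinger distance in [9], and our Lemma 2 begins with the dyadic argument behind reverse data processing inequalities [16]. Lemma 3 combines the standard telescoping of convolutions [17] with the idea of working at a coarser, learnable scale, as in [18].

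## II. Problem Setting

We observe outputs $Y_t\in\mathbb R^d$ and regressors $Z_t\in\mathbb R^p$ satisfying
$$Y_t=\Theta_*Z_t+W_t,\qquad t=1,\dots,T,\tag{1}$$
where $T=2n$. Let $I_1$ and $I_2$ be the two halves of the time range, and let $\mathrm{sd}_i(a)$ be the empirical standard deviation of $a^\top Z_t$ over $t\in I_i$. We write $\|\cdot\|$ for the Euclidean and operator norms. Fix $\delta\in(0,1/4)$. We work under the following assumptions.

- **A1** *There is a filtration $\{\mathcal F_t\}$ such that $Z_t$ is $\mathcal F_{t-1}$-measurable, while $W_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.*
- **A2** *The noises have a common law $P$ with mean zero, covariance $\Sigma$ and an upper semicontinuous log-concave density $f$.*
- **A3** *A number $R\ge2$ is known such that $\|\Theta_*\|\le R$ and $R^{-1}I\preceq\Sigma\preceq RI$.*
- **A4** *For some $L\in[1,R]$, with probability at least $1-\delta$, all $a\in\mathbb R^p$ and $i\in\{1,2\}$ satisfy*
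$$\|a\|/R\le\max_{t\le T}|a^\top Z_t|\le\min\{R\|a\|,\;L\,\mathrm{sd}_i(a)\}.$$

The regressors may contain past outputs, feedback inputs and nonlinear features. A4 is an excitation condition, which we verify for marginally stable systems in Section V. The learner knows neither $f$ nor $L$.

The letters $C,c$ denote positive constants that depend only on $d,p$ and may change between occurrences. Put
$$\ell\doteq\log(RT/\delta),\qquad \Lambda\doteq C_0L\ell,$$
where $C_0=C_0(d,p)$ is sufficiently large. It is chosen last: the constants inside the proofs of Sections III and IV do not depend on it.

Let $P_v$ be the law of $W_t+v$, with density $f_v=f(\cdot-v)$. The Hellinger distance of two laws is the $L^2$ distance of the square roots of their densities. Define
$$H(v)\doteq\|\sqrt{f_v}-\sqrt f\|_{L^2},\qquad \mathcal L(\Theta)\doteq\frac1T\sum_{t=1}^TH\big((\Theta-\Theta_*)Z_t\big)^2 .$$
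The function $H$ is even, continuous and subadditive.

Our bound depends on the noise through one more quantity. Let $k(f)$ be the smallest integer $k\ge2$ with the following property: each level set $U=\{f\ge\gamma\}$, $0<\gamma<\max f$, lies in an intersection $Q$ of at most $k$ closed half-spaces with
$$\operatorname{vol}(Q\setminus U)\le (k/T)\operatorname{vol}(U).\tag{2}$$
We set $\tau\doteq\sqrt{k(f)/T}$.

We use the following published facts, where $\mathbb B$ is the unit ball.

- **F1** Marginals of log-concave functions, and linear images of log-concave random vectors, are log-concave [19].
- **F2** A real log-concave variable $X$ with variance $\sigma^2>0$ has density at most $1/\sigma$, and $\mathbb P(|X-\mathbb EX|>x\sigma)\le e^{1-x}$ [20].
- **F3** A log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at most $Ce^{-c\|x\|}$ [11].
- **F4** Every convex body has an affine image between $\mathbb B$ and $d\mathbb B$. Every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of a Euclidean norm [21].
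- **F5** For a convex body $U\subseteq d\mathbb B$ and $a\in(0,1]$, some polytope with at most $Ca^{-(d-1)/2}$ facets lies between $U$ and $U+a\mathbb B$ [22].

If $\mathbb B\subseteq U$, then $U+a\mathbb B\subseteq(1+a)U$. Hence F4 and F5, with $a=T^{-2/(d+1)}$, give
$$k(f)\le CT^{(d-1)/(d+1)}\quad\text{for every log-concave }f.\tag{3}$$
Also, $k(f)=2$ if $d=1$, and $k(f)\le k$ if $P$ is uniform on a polytope with at most $k$ facets.

The construction has three steps. We first localize $\Theta_*$ by a dependence test over a large class of sets. We then learn a short list of sets that detect fairly large shifts of the noise. Finally, we repeat the test on fresh data using only translates of these sets, which turn out to detect much smaller shifts too.

## III. Detecting Shifts of a Fixed Noise Law

We begin with deterministic statements about $P$.

### A. Hellinger Norms

Let $|v|_\Sigma\doteq\|\Sigma^{-1/2}v\|$. For $r\in(0,1]$, let $|v|_r\doteq\inf\{s>0:H(v/s)\le r\}$.

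**Lemma 1.** *Let $0<r\le r'\le1$.*

*(a) $H(v)^2\le\|f_v-f\|_{L^1}\le C|v|_\Sigma$. If $H(v)\le1$, then $|v|_\Sigma\le8$.*

*(b) $|\cdot|_r$ is a norm, it is continuous in $r$, and $H=r$ on its unit sphere. Moreover, $|v|_{r'}\le|v|_r\le2(r'/r)^2|v|_{r'}$.*

*(c) $H(v)^2\le2r^2|v|_r$ if $|v|_r\le1$, and $H(v)\le2r|v|_r$ otherwise.*

*(d) $|v|_\Sigma\le16r|v|_r$.*

*Proof.* For (a) we may assume $\Sigma=I$. On each line parallel to $v$ the density is unimodal, so the integral of $|f_v-f|$ along the line is at most $2\|v\|$ times the maximum of $f$ there. Integrating over the lines with F3 gives the first claim. Next, split the space by the hyperplane bisecting $[0,v]$. The Cauchy–Schwarz and Chebyshev inequalities give $1-H(v)^2/2=\int\sqrt{ff_v}\le4/\|v\|$, which proves the second claim.

By F1, the function $\phi(v)\doteq-\log\int\sqrt{ff_v}$ is convex. It is even and vanishes at zero. Put $g(r)=-\log(1-r^2/2)\in[r^2/2,r^2]$. Then $\{H\le r\}=\{\phi\le g(r)\}$ is a symmetric convex body, by (a), and $H=r$ on its boundary. From $\phi(sv)\le s\phi(v)$, $s\in[0,1]$, we get
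$$|v|_{r'}\le|v|_r\le\frac{g(r')}{g(r)}|v|_{r'},$$
which proves (b). For $|v|_r\le1$ we also get $H(v)^2/2\le\phi(v)\le g(r)|v|_r$. Subadditivity gives $H(v)\le r\lceil|v|_r\rceil$, completing (c). Finally, if $|v|_r=1$, then $H(\lfloor1/r\rfloor v)\le1$, so (d) follows from (a). ∎

### B. Witness Sets

For a class $\mathcal B$ of Borel sets that is closed under translations, define
$$\rho_{\mathcal B}(\nu,\nu')\doteq\sup_{B\in\mathcal B}\big|\sqrt{\nu(B)}-\sqrt{\nu'(B)}\big|.$$
This is a translation-invariant pseudometric on laws, and it is at most the Hellinger distance.

**Definition 1.** *The class $\mathcal B$ resolves the level $r$ if for every $u$ with $|u|_r=1$ there is an $s\ge1$ such that $\rho_{\mathcal B}(P,P_{su})\ge sr/\Lambda$.*

Let $\mathcal B_k$ consist of the sets $Q\setminus Q'$, where $Q$ and $Q'$ are intersections of at most $k$ closed half-spaces. We allow $Q=\mathbb R^d$.

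**Lemma 2.** *Let $k=k(f)$, $\Lambda\tau\le r\le1$ and $|u|_r=1$. There is an $s\in[1,12/r]$ with $\rho_{\mathcal B_k}(P,P_{su})\ge2sr/\Lambda$.*

*Proof.* The conclusion is unchanged if $u$ is replaced by $-u$. We may therefore assume that the region $\{f_u>f\}$ contributes at least half of $H(u)^2=r^2$. For $f(w)>0$ let $\lambda(w)=\log f(w)-\log f(w+u)\in(-\infty,\infty]$. A change of variables gives, for $W\sim P$,
$$r^2/2\le\mathbb E\big(1-e^{-\lambda_+(W)/2}\big)^2\le\mathbb E\min\{1,\lambda_+(W)^2\}.$$
Let $J=\lceil\log_2(2/r)\rceil\le C\ell$. Since
$$\min\{1,\lambda_+^2\}\le r^2/4+4\sum_{j=0}^J4^{-j}\,\mathbb I(\lambda\ge2^{-j}),$$
some $j\le J$ satisfies
$$\mathbb P\big(\lambda(W)\ge2^{-j}\big)\ge\frac{4^jr^2}{16(J+1)}.\tag{4}$$
Take $s=3\cdot2^j\le12/r$. By concavity of $\log f$, the inequality $\lambda(w)\ge2^{-j}$ implies $f(w+su)\le e^{-3}f(w)$.

Let $f$ attain its maximum $M$ at $w_0$. Integrating $f((w+w_0)/2)\ge\sqrt{Mf(w)}$ gives $\int\sqrt{Mf}\le2^d$. Hence $\mathbb P(f(W)\le e^{-i}M)\le2^de^{-i/2}$, which for $i=\lceil C\ell\rceil$ is at most half the right side of (4). By the pigeonhole principle, there is a $\gamma=e^{-i}M$, $1\le i\le\lceil C\ell\rceil$, for which
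$$E\doteq\{w:\gamma<f(w)\le e\gamma,\ \lambda(w)\ge2^{-j}\}$$
has $P(E)\ge cs^2r^2/\ell^2$.

Put $U=\{f\ge\gamma\}$, $U'=\{f\ge\gamma/e\}$ and $B_0=(U+su)\setminus U'$. Then $E+su\subseteq B_0$, so
$$a\doteq\gamma\operatorname{vol}(B_0)\ge P(E)/e.$$
Choose $Q\supseteq U$ and $Q'\supseteq U'$ as in (2), and let $B=(Q+su)\setminus Q'$. We have $\operatorname{vol}(U)\le1/\gamma$ and $\operatorname{vol}(U')\le e/\gamma$. Also, $f_{su}\ge\gamma$ on $B_0$ and $f\le\gamma/e$ on $B$. Therefore
$$P_{su}(B)\ge a-e\tau^2,\qquad P(B)\le(a+\tau^2)/e .$$
It follows that
$$\sqrt{P_{su}(B)}-\sqrt{P(B)}\ge(1-e^{-1/2})\sqrt a-3\tau\ge csr/\ell-3r/\Lambda .$$
For large $C_0$ this is at least $2sr/\Lambda$. ∎

### C. Amplification

For laws $\nu,\omega$, the number $\sqrt{(\nu*\omega)(B)}$ is the $L^2(\omega)$ norm of $y\mapsto\sqrt{\nu(B-y)}$. So the triangle inequality in $L^2(\omega)$ gives $\rho_{\mathcal B}(\nu*\omega,\nu'*\omega)\le\rho_{\mathcal B}(\nu,\nu')$. Replacing one convolution factor at a time, we obtain
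$$\rho_{\mathcal B}(P*\mu^{*m},P*\mu'^{*m})\le m\,\rho_{\mathcal B}(P*\mu,P*\mu')\tag{5}$$
for all laws $\mu,\mu'$ and integers $m\ge1$.

**Lemma 3.** *Let $\mathcal B$ resolve $r$, and let $0<\varepsilon\le\Lambda^{-7}$. Suppose that $\mu,\mu'$ are supported in $\{|x|_r\le\varepsilon\}$ and that the difference $v$ of their means satisfies $|v|_r\ge\varepsilon/(2L^2)$. Then*
$$\rho_{\mathcal B}(P*\mu,P*\mu')\ge\frac{r\varepsilon}{8L^2\Lambda}.$$

*Proof.* Let $u=v/|v|_r$, take $s$ from Definition 1, and set $m=\lceil s/|v|_r\rceil$. As $|v|_r\le2\varepsilon\le1$, we have $m\le4L^2s/\varepsilon$ and $|mv-su|_r\le2\varepsilon$.

Let $\xi$ be the centered sum of $m$ independent draws from $\mu$. By F4,
$$\mathbb E|\xi|_r^2\le dm\varepsilon^2\le s\Lambda^{-5}.$$
Lemma 1(c) then gives
$$\mathbb EH(\xi)^2\le2r^2\,\mathbb E|\xi|_r+4r^2\,\mathbb E|\xi|_r^2\le6r^2s^2\Lambda^{-5/2}.$$
The squared Hellinger distance is convex. So $P*\mu^{*m}$ is within Hellinger distance $3rs\Lambda^{-5/4}$ of the translate of $P$ with the same mean, and the same holds for $\mu'$. Moreover, $H(mv-su)\le2r\sqrt\varepsilon\le2rs\Lambda^{-5/4}$. By (5),
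$$m\,\rho_{\mathcal B}(P*\mu,P*\mu')\ge\rho_{\mathcal B}(P,P_{su})-8rs\Lambda^{-5/4}\ge\frac{sr}{2\Lambda}.$$
The bound on $m$ finishes the proof. ∎

The conclusion is linear in $\varepsilon$, however small $\varepsilon$ is. This is what allows the parameter to be estimated more accurately than the noise law.

## IV. Noise-Adaptive Identification

We return to (1), with both $\Theta_*$ and $f$ unknown.

### A. Discretization

Let $N=\lceil(C_1RT/\delta)^{C_1}\rceil$, with $C_1=C_1(d,p)$ sufficiently large. We round a half-space $\{a^\top x\le b\}$, $\|a\|=1$, by clipping $b$ to $[-N,N]$ and rounding all coefficients down to multiples of $1/N$. Each $B\in\mathcal B_k$ is kept with its list of half-spaces, and $[B]$ is obtained by rounding them all. We write $[\mathcal B]=\{[B]:B\in\mathcal B\}$. We use three finite sets:

- $\mathcal T$, the $d\times p$ matrices of norm at most $2R$ with entries in $\mathbb Z/N$;
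- $\mathcal V$, the vectors in $[-N,N]^d$ with entries in $\mathbb Z/N$;
- $\mathcal S$, the rounded half-spaces of $\mathbb R^p$.

For $k\le T$, $B\in\mathcal B_k$ and $\|v\|\le3R^2$, we have
$$|P_v(B)-P_v([B])|\le1/T.\tag{6}$$
Indeed, $P_v(\|x\|>\sqrt N)\le CR^2/\sqrt N$. Inside that ball, rounding changes a half-space only on a slab of width $C/\sqrt N$, whose probability is at most $C\sqrt{R/N}$ by F1 and F2. We sum these bounds over at most $2T$ half-spaces.

Let $\Theta_\circ\in\mathcal T$ be the entrywise rounding of $\Theta_*$. By Lemma 1(a),
$$H(v)^2\le\|f_v-f\|_{L^1}\le\delta/T^2\quad\text{for }v=\pm(\Theta_*-\Theta_\circ)z,\ \|z\|\le R.\tag{7}$$
Likewise, each $u$ with $\|u\|\le N$ has a $v\in\mathcal V$ with $H(u-v)\le T^{-1/2}$.

### B. Residual Dependence Measure

Fix a half $I_i$ and a candidate $\Theta$, and write $\Delta=\Theta_*-\Theta$. For $S\subseteq\mathbb R^p$, let $n_S$ be the number of $t\in I_i$ with $Z_t\in S$. Over these times, let $\widehat\nu_S$ be the empirical law of the residuals $Y_t-\Theta Z_t$, and let $\mu_S$ be the empirical law of the shifts $\Delta Z_t$. With $w_S=\sqrt{\min\{n_S,n-n_S\}/n}$, define
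$$\begin{aligned}\widehat D_i(\Theta,\mathcal B)&\doteq\max_{S\in\mathcal S,\,B\in\mathcal B}w_S\Big|\sqrt{\widehat\nu_S([B])}-\sqrt{\widehat\nu_{S^c}([B])}\Big|,\\ D_i(\Theta,\mathcal B)&\doteq\max_{S\in\mathcal S}w_S\,\rho_{\mathcal B}(P*\mu_S,P*\mu_{S^c}).\end{aligned}$$
Terms with $w_S=0$ are zero. The first quantity is computed from the data, and the second is used in the analysis.

**Lemma 4.** *Suppose that the event in A4 occurs. Let $|\cdot|$ be any norm on $\mathbb R^d$, and let $\varepsilon=\max_{t\le T}|\Delta Z_t|>0$. On each half there is an $S\in\mathcal S$ such that $w_S\ge1/(4L)$ and the means of $\mu_S$ and $\mu_{S^c}$ are at distance at least $\varepsilon/(2L^2)$.*

*Proof.* Choose a linear functional $\varphi$ of dual norm one with $\max_t\varphi(\Delta Z_t)=\varepsilon$. Write $y_t=\varphi(\Delta Z_t)/\varepsilon=a^\top Z_t$. Then $\max_t|y_t|=1$, so A4 gives $\|a\|\le R$ and $\mathrm{sd}_i(a)\ge1/L$. Let $\bar y$ be the mean over $I_i$. Since $|y_t-\bar y|\le2$, the mean of $(y_t-\bar y)_+$ is at least $1/(4L^2)$.

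Let $S$ be the rounding of $\{a^\top z\ge\bar y\}$. Rounding affects only points with $|y_t-\bar y|\le CR^2/N\le1/(8L^2)$. With $\alpha=n_S/n$, the two group means therefore satisfy
$$\alpha(1-\alpha)(\bar y_S-\bar y_{S^c})=\frac1n\sum_{t\in I_i:\,Z_t\in S}(y_t-\bar y)\ge\frac1{8L^2}.$$
Both claims follow, because $\alpha(1-\alpha)\le1/4$ and $\bar y_S-\bar y_{S^c}\le2$. ∎

Define $\varepsilon_r(\Theta)\doteq\max_{t\le T}|\Delta Z_t|_r$. On the event in A4, Lemmas 3 and 4 show that if $\mathcal B$ resolves $r$ and $\varepsilon_r(\Theta)\le\Lambda^{-7}$, then
$$D_i(\Theta,\mathcal B)\ge r\,\varepsilon_r(\Theta)\,\Lambda^{-4}.\tag{8}$$

### C. Confidence Regions

The thresholds of our tests are multiples of
$$\kappa(\mathcal B)\doteq\sqrt{n^{-1}\log\big(12T^2\,|\mathcal T|\,|\mathcal S|\,|[\mathcal B]|/\delta\big)}\;\ge\;T^{-1/2}.$$

---

**Algorithm 1: Noise-Adaptive Identification**

**Inputs:** observations $\{(Y_t,Z_t)\}$, the bound $R$, the level $\delta$.

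For each $k=2,\dots,T$:

1. Form the region $\mathcal C_k=\{\Theta\in\mathcal T:\widehat D_1(\Theta,\mathcal B_k)\le6\kappa(\mathcal B_k)\}$.
2. Pick $\widetilde\Theta\in\mathcal C_k$. For $B\in\mathcal B_k$, let $q(B)$ be the fraction of $t\in I_1$ with $Y_t-\widetilde\Theta Z_t\in[B]$.
3. For each $v\in\mathcal V$, pick $B_v\in\mathcal B_k$ maximizing $|\sqrt{q(B-v)}-\sqrt{q(B)}|$. Let $\mathcal B'_k$ consist of all translates of the sets $B_v$.
4. Form the region $\mathcal C'_k=\{\Theta\in\mathcal C_k:\widehat D_2(\Theta,\mathcal B'_k)\le6\kappa(\mathcal B'_k)\}$.

**Output:** any $\widehat\Theta\in\bigcap_k\mathcal C'_k$. If a required set is empty, output zero.

---

All maxima range over finitely many values, and all choices follow fixed rules.

For a fixed $B$, the set $[B+y]$ is determined by the position of $y$ relative to at most $CkN^2$ hyperplanes in $\mathbb R^d$. It thus takes at most $(CkN^2)^d$ values. Hence $\log|[\mathcal B_k]|\le Ck\ell$, whereas $\log|[\mathcal B'_k]|\le C\ell$, and
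$$10\kappa(\mathcal B_k)\le\Lambda\sqrt{k/T},\qquad10\kappa(\mathcal B'_k)\le\Lambda/\sqrt T.\tag{9}$$

**Theorem 1.** *Under A1–A4, with probability at least $1-2\delta$, the event in A4 occurs and the following hold for all $k$.*

*(a) For $(i,\mathcal B)=(1,\mathcal B_k)$ and $(2,\mathcal B_k')$, all $\Theta\in\mathcal T$, all $B\in\mathcal B$, and every $S$ with $n_S>0$ that is $\mathbb R^p$, a member of $\mathcal S$ or the complement of one,*
$$\sqrt{n_S/n}\,\Big|\sqrt{\widehat\nu_S([B])}-\sqrt{(P*\mu_S)(B)}\Big|\le2\kappa(\mathcal B).$$

*(b) We have $\Theta_\circ\in\mathcal C'_k$. Moreover, $D_1(\cdot,\mathcal B_k)\le\Lambda\sqrt{k/T}$ on $\mathcal C_k$, and $D_2(\cdot,\mathcal B'_k)\le\Lambda/\sqrt T$ on $\mathcal C'_k$.*

*Proof.* For $i=2$ we condition on $\mathcal F_n$, which fixes $\mathcal B'_k$. Fix $\Theta$, $S$ and $[B]$. Let $X$ count the times $t\in I_i$ with $Z_t\in S$ and $Y_t-\Theta Z_t\in[B]$. By A1, the sum of the corresponding conditional probabilities is $V=n_S(P*\mu_S)([B])$, and
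$$\mathbb E\exp\big(\lambda X-(e^\lambda-1)V\big)\le1\qquad\text{for all }\lambda\in\mathbb R.$$
Take $\lambda=\log(a/b)$. The event $\{X=a,V\le b\}$ for $b<a$, and the event $\{X=a,V\ge b\}$ for $b>a$, then have probability at most
$$\exp\big(-a\log(a/b)+a-b\big)\le\exp\big(-(\sqrt a-\sqrt b)^2\big).$$
The cases $a=0$ and $b=0$ follow by taking limits. Summing over $a=0,\dots,n$ gives $\mathbb P(|\sqrt X-\sqrt V|\ge\sqrt x)\le2Te^{-x}$.

Take $x=n\kappa(\mathcal B)^2$. A union bound gives failure probability at most $\delta/(2T)$ for each pair $(i,k)$. On the event in A4, (6) allows us to replace $(P*\mu_S)([B])$ by $(P*\mu_S)(B)$, which changes its square root by at most $T^{-1/2}$. This proves (a).

Part (a) gives $|\widehat D_i-D_i|\le4\kappa$, and (7) gives $D_i(\Theta_\circ,\mathcal B)\le2\kappa$. So $\Theta_\circ$ passes every test, and any parameter that passes has $D_i\le10\kappa$. Now (b) follows from (9). ∎

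Coverage holds for every $k$. Intersecting the regions therefore adapts to $k(f)$ without estimating it.

### D. Error Bound

**Theorem 2.** *Assume A1–A4 and $T>\Lambda^{26}k(f)$. With probability at least $1-2\delta$, for all $t\le T$,*
$$\big|(\widehat\Theta-\Theta_*)Z_t\big|_\tau\le\frac{2\Lambda^{17}}{\sqrt{k(f)}},\qquad H\big((\widehat\Theta-\Theta_*)Z_t\big)^2\le\frac{2\Lambda^{17}\sqrt{k(f)}}{T}.\tag{10}$$
*In particular, $\mathcal L(\widehat\Theta)\le C\Lambda^{17}\,T^{-(d+3)/(2d+2)}$.*

*Proof.* We work on the event of Theorem 1, with $k=k(f)$ and $r=\Lambda^{12}\tau$. By assumption, $\Lambda^{13}\tau<1$.

*Step 1: every $\Theta\in\mathcal C_k$ satisfies $\varepsilon_r(\Theta)\le\Lambda^{-7}$.* Suppose not. We show that $D_1(\Theta,\mathcal B_k)>\Lambda\tau$, contradicting Theorem 1(b).

If $\varepsilon_1(\Theta)\le\Lambda^{-7}$, continuity gives an $r'\in(r,1]$ with $\varepsilon_{r'}(\Theta)=\Lambda^{-7}$. By Lemma 2, $\mathcal B_k$ resolves $r'$. Then (8) gives $D_1\ge r'\Lambda^{-11}>\Lambda\tau$.

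Otherwise, Lemma 1(a,b) gives $\varepsilon\doteq\max_t|\Delta Z_t|_\Sigma\ge c\Lambda^{-7}$. Apply Lemma 4 with the norm $|\cdot|_\Sigma$. In coordinates where $\Sigma=I$, project onto the direction of the difference of the two means. The projections of $P*\mu_S^{*m}$ and $P*\mu_{S^c}^{*m}$ have variances at most $1+m\varepsilon^2$, and their means are at least $m\varepsilon/(2L^2)$ apart. For $m=\lceil CL^4\Lambda^7\rceil$, Chebyshev's inequality yields a half-space with probability at least $0.9$ under one law and at most $0.1$ under the other. By (5),
$$D_1\ge\frac1{8Lm}\ge\Lambda^{-12}>\Lambda\tau .$$

*Step 2: $\mathcal B'_k$ resolves $r$.* Step 1 and Lemma 1(c) give $H((\Theta_*-\widetilde\Theta)Z_t)\le\sqrt2\,r\Lambda^{-7/2}$ for all $t$. Combining this with Theorem 1(a) for $S=\mathbb R^p$, we get
$$\big|\sqrt{q(B)}-\sqrt{P(B)}\big|\le\Lambda\tau+\sqrt2\,r\Lambda^{-7/2}\le\zeta\doteq r\Lambda^{-3}$$
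for all $B\in\mathcal B_k$. Since $P_v(B)=P(B-v)$, the choice of $B_v$ ensures
$$\rho_{\mathcal B'_k}(P,P_v)\ge\rho_{\mathcal B_k}(P,P_v)-4\zeta\qquad\text{for }v\in\mathcal V.$$
Let $|u|_r=1$ and take $s$ from Lemma 2. By Lemma 1(d), $\|su\|\le192\sqrt R\le N$. So some $v\in\mathcal V$ has $H(su-v)\le T^{-1/2}\le\zeta$, and
$$\rho_{\mathcal B'_k}(P,P_{su})\ge2sr/\Lambda-6\zeta\ge sr/\Lambda .$$

*Step 3: the final error.* As $\widehat\Theta\in\mathcal C'_k\subseteq\mathcal C_k$, Steps 1 and 2 allow us to apply (8) on the second half. Together with Theorem 1(b), this gives
$$\varepsilon_r(\widehat\Theta)\le\frac{\Lambda^5}{r\sqrt T}=\frac{\Lambda^{-7}}{\sqrt k}.$$
Lemma 1(b,c) turns this into (10). The last claim follows from (3). ∎

By Lemma 1(d), the first bound in (10) implies $|(\widehat\Theta-\Theta_*)Z_t|_\Sigma\le32\Lambda^{17}/\sqrt T$. The estimator thus always retains the least squares rate, up to a power of $\Lambda$. For $d=1$, its loss is at most $C\Lambda^{17}/T$ for every log-concave noise law.

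## V. Minimax Rates for Autonomous Systems

We now consider
$$X_t=AX_{t-1}+W_t,\qquad X_0=0,\tag{11}$$
which is (1) with $p=d$, $Y_t=X_t$ and $Z_t=X_{t-1}$. Let $\Gamma_m\doteq\sum_{j=0}^{m-1}A^j\Sigma(A^j)^\top$ and $\|a\|_\Gamma\doteq(a^\top\Gamma_Ta)^{1/2}$.

### A. Excitation

The next lemma uses the block small-ball method of [1].

**Lemma 5.** *Assume A1 and A2, and A3 with $R_0$ in place of $R$. Let $A$ have spectral radius at most one, let $\ell_0=\log(T/\delta)$, and let $T\ge C\ell_0$. With probability at least $1-\delta$, for all $a$ and $i$,*
$$(C\ell_0)^{-C}\|a\|_\Gamma\le\mathrm{sd}_i(a)\le\max_t|a^\top Z_t|\le C\ell_0\|a\|_\Gamma.\tag{12}$$
*Consequently, A3 and A4 hold with $L=(C\ell_0)^C$ and $R=(R_0T)^C$.*

*Proof.* We first show that $\Gamma_{2m}\preceq C\Gamma_m$ for $m\ge d$. Let $h=\lfloor m/d\rfloor$ and
$$E_i^2=\sum_{j=ih}^{(i+1)h-1}\|\Sigma^{1/2}(A^j)^\top a\|^2 .$$
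The absolute values of the coefficients of the characteristic polynomial of $A^h$ sum to at most $2^d$. The Cayley–Hamilton theorem therefore gives $E_{i+d}\le2^d\max\{E_i,\dots,E_{i+d-1}\}$. Since $dh\le m$ and $2m\le4dh$, the claim follows. Iterating it, we obtain
$$\Gamma_T\preceq(2T/m)^C\,\Gamma_m\qquad\text{for }d\le m\le T.\tag{13}$$

Each $Z_t$ is centered and log-concave, with covariance at most $\Gamma_T$. Applying F2 to the coordinates of $\Gamma_T^{-1/2}Z_t$ gives the last inequality in (12) with probability at least $1-\delta/2$. The middle inequality always holds.

For the first inequality, fix $a\ne0$ and a half. Take $b\ge\ell_0$ consecutive blocks of length $2h$, where now $h=\lfloor n/(2b)\rfloor\ge d$. Within each block, pair the times $t$ and $t+h$. Given $\mathcal F_{t-1}$, the variable $a^\top(Z_{t+h}-Z_t)$ is log-concave with variance $\sigma^2=a^\top\Gamma_ha$. By F2, its absolute value is at least $\sigma/4$ with conditional probability at least $1/2$.

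Apply the Azuma–Hoeffding inequality to the fractions of such pairs in the successive blocks. With probability at least $1-e^{-b/8}$, at least a quarter of all pairs have this property. Each of them contributes at least $\sigma^2/32$ to $n\,\mathrm{sd}_i(a)^2$. By (13),
$$\mathrm{sd}_i(a)\ge c\sigma\ge(Cb)^{-C}\|a\|_\Gamma .$$
On the event where the last inequality of (12) holds, the seminorm $\mathrm{sd}_i$ is $C\ell_0$-Lipschitz for $\|\cdot\|_\Gamma$. It is thus enough to take a union bound over a net of the unit sphere with $(Cb)^C$ points. Choosing $b$ to be a large multiple of $\ell_0$ proves (12).

Finally, (13) with $m=d$ gives $R_0^{-1}I\preceq\Gamma_T\preceq(R_0T)^CI$, which proves the last assertion. ∎

### B. Lower Bound

Let $\mathcal K$ be the class of convex bodies $K$ with centroid zero and $\mathbb B\subseteq K\subseteq2\mathbb B$.

**Theorem 3.** *Let $d\ge2$ and $C\le k\le T^{(d-1)/(d+1)}$. There is a prior on centrally symmetric polytopes in $\mathcal K$ with at most $k$ facets that has the following property. Draw $K$ from it, run (11) with i.i.d. noise uniform on $K$, and let $\mathbb M_A$ be the marginal law of the trajectory. For all matrices $A$ and $\Delta$,*
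$$\Big(\sum_{i=0}^{T-1}\|\Delta A^i\|^2\Big)^{1/2}\le\frac{c\sqrt k}{T}\quad\Longrightarrow\quad\mathrm{TV}(\mathbb M_A,\mathbb M_{A+\Delta})\le\frac1{10}.\tag{14}$$

*Proof.* The likelihood for a fixed body is discontinuous. We show that averaging over the body leaves a likelihood with small Fisher information.

*Step 1: the prior.* Let $\alpha=C'k^{-1/(d-1)}$, and take a maximal symmetric $\alpha$-separated subset $\{\pm u_1,\dots,\pm u_m\}$ of the unit sphere. It is an $\alpha$-net. For a suitable constant $C'\ge1$ we have $2m\le k$, and $k\ge C$ ensures $\alpha\le1/4$. Put $h=k/T$, so that $h\le\alpha^2$. For $b\in[1,1+h]^m$ let
$$K_b=\{w:|u_j^\top w|\le b_j\text{ for all }j\},\qquad V(b)=\operatorname{vol}(K_b).$$
The body $K_b$ contains $\mathbb B$. By the net property, its points have norm at most $(1+h)/(1-\alpha^2/2)\le1+2\alpha^2$. So if $w\in K_b$ and $\pm u_j^\top w\ge1$, then $\|w\mp u_j\|\le3\alpha$. This has two consequences.

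1. Each facet has area at most $C\alpha^{d-1}$. Hence $V$ is Lipschitz, with $|\partial_j\log V|\le C/k$.
2. Each $w\in K_b$ satisfies $|u_j^\top w|\ge1$ for at most $C$ indices $j$.

Let the $b_j$ be independent with density $(2/h)\sin^2(\pi(b_j-1)/h)$ on $[1,1+h]$. Their joint density $\psi$ satisfies $\mathbb E(\partial_j\log\psi)^2=4\pi^2/h^2$.

*Step 2: the mixed noise density.* Let $g=\psi V^{-T}$, extended by zero outside the cube. This function is Lipschitz. The marginal density of $W=(W_1,\dots,W_T)$ is $q(w)=G(M(w))$, where
$$G(z)=\int_{b\ge z}g(b)\,db,\qquad M_j(w)=\max_t|u_j^\top w_t|,$$
and the inequality $b\ge z$ is coordinatewise. The function $G$ is continuously differentiable, with $\partial_jG(z)=\int_{b\ge z}\partial_jg(b)\,db$. This derivative vanishes if $z_j\le1$.

The posterior density of $b$ is proportional to $g(b)\,\mathbb I(b\ge M(W))$. Therefore
$$\eta_j\doteq(\partial_j\log G)(M(W))=\mathbb E\big[\partial_j\log\psi(b)-T\,\partial_j\log V(b)\,\big|\,W\big].$$
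Jensen's inequality and the first consequence give $\mathbb E\eta_j^2\le CT^2/k^2$.

The density $q$ is Lipschitz, and almost surely each $M_j$ is attained at a unique time. So $s_t\doteq\nabla_{w_t}\log q(W)$ is the sum of $\pm\eta_ju_j$ over those $j$ for which $M_j>1$ is attained at time $t$. By the second consequence, there are at most $C$ such indices. Hence
$$\sum_t\mathbb E\|s_t\|^2\le C\sum_j\mathbb E\eta_j^2\le CT^2/k.\tag{15}$$

*Step 3: the dynamics.* Let $A_\theta=A+\theta\Delta$ for $\theta\in[0,1]$. The map from trajectories to noises is linear with determinant one. Thus $\mathbb M_{A_\theta}$ has density $p_\theta(x)=q\big((x_t-A_\theta x_{t-1})_{t\le T}\big)$, and its score is
$$-\sum_{1\le j<t\le T}s_t^\top\Delta A_\theta^{\,t-1-j}W_j .$$
The density $q$ is even in each $w_t$ separately. So the term indexed by $(j,t)$ is odd in $W_j$ and in $W_t$, and even in every other noise. Distinct terms are therefore orthogonal. As $\|W_j\|\le2$, (15) bounds the Fisher information by
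$$\mathcal I(\theta)\le\frac{CT^2}{k}\sum_{i<T}\|\Delta A_\theta^i\|^2 .$$

Put $a_i=\|\Delta A_\theta^i\|$ and $\beta_i=\|\Delta A^i\|$ for $0\le i<T$. The identity $A_\theta^i=A^i+\theta\sum_{j<i}A^j\Delta A_\theta^{i-1-j}$ and Young's convolution inequality give
$$\|a\|_2\le\|\beta\|_2+\|\beta\|_1\|a\|_2 .$$
Under the premise of (14), $\|\beta\|_1\le\sqrt T\|\beta\|_2\le1/2$, so $\|a\|_2\le2\|\beta\|_2$. Hence $\mathcal I(\theta)\le1/25$ if the constant in (14) is small enough.

For each $x$ and $\epsilon>0$, the function $\theta\mapsto\sqrt{p_\theta(x)+\epsilon}$ is Lipschitz. We integrate its derivative, apply the Cauchy–Schwarz inequality and Fubini's theorem, and let $\epsilon\downarrow0$. This gives
$$\|\sqrt{p_1}-\sqrt{p_0}\|_{L^2}^2\le\frac14\int_0^1\mathcal I(\theta)\,d\theta\le\frac1{100}.$$
The total variation distance is at most the Hellinger distance, so (14) follows. ∎

For noise uniform on a body in $\mathcal K$, the left side of the premise in (14) is within constant factors of $\|\Delta\Gamma_T^{1/2}\|$. The obstruction is thus present at every system matrix and in every direction.

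### C. The Price of Adaptation

For comparison, we recall the standard likelihood bound for a known $f$, under A1–A4. Let $F(\Theta)=\prod_tf(Y_t-\Theta Z_t)/f(W_t)$. Successive conditioning gives $\mathbb E\big[\sqrt{F(\Theta)}\,e^{T\mathcal L(\Theta)/2}\big]\le1$. So, with probability at least $1-\delta$,
$$T\mathcal L(\Theta)\le2\log(|\mathcal T|/\delta)-\log F(\Theta)\qquad\text{for all }\Theta\in\mathcal T.$$
When $\|Z_t\|\le R$, (7) shows that the $t$-th factor of $F(\Theta_\circ)$ is below $1-1/T$ with conditional probability at most $\delta/T$. Hence $F(\Theta_\circ)\ge1/4$ with probability at least $1-2\delta$. The maximum likelihood estimator on $\mathcal T$ therefore has $\mathcal L\le C\ell/T$ with probability at least $1-3\delta$.

Now fix a sufficiently large constant $R_0$, and consider (11) over all $A$ with $\|A\|\le R_0$ and spectral radius at most one. The *minimax error* is the infimum of the numbers $x$ for which some estimator has loss at most $x$ with probability at least $3/4$, for every permitted system and noise law.

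**Theorem 4.** *Fix $d\ge2$. For large $T$, the following minimax errors hold up to constants and powers of $\log T$.*

| Unknown noise law | Loss | Minimax error |
|---|---|---|
| Centered, log-concave, $R_0^{-1}I\preceq\Sigma\preceq R_0I$ | $\mathcal L(\widehat A)$ | $T^{-(d+3)/(2d+2)}$ |
| Uniform on a body in $\mathcal K$ | $\Vert\widehat A-A\Vert$ | $T^{-(d+3)/(2d+2)}$ |
| Uniform on a polytope in $\mathcal K$ with at most $k$ facets, $C\le k\le T^{(d-1)/(d+1)}$ | $\Vert\widehat A-A\Vert$ | $\sqrt k/T$ |

*Algorithm 1 attains all three rates simultaneously. The lower bounds hold without logarithmic factors.*

*Proof.* Take $\delta=1/8$. Lemma 5, (3) and Theorem 2 give the first upper bound.

For uniform noise on $K\in\mathcal K$, we have $H(v)^2=\|f_v-f\|_{L^1}$ and $v=\int x\,(f_v(x)-f(x))\,dx$. Thus $\|v\|\le(2+\|v\|)H(v)^2$, and
$$H(v)^2\ge\tfrac13\min\{1,\|v\|\}.\tag{16}$$
Combining (10), (12) and (16), we obtain for large $T$
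$$\|(\widehat A-A)\Gamma_T^{1/2}\|\le(\log T)^C\sqrt{k(f)}/T .$$
Since $\Gamma_T\succeq\Sigma\succeq cI$, the other two upper bounds follow.

For the lower bounds, apply Theorem 3 to the matrices $0$ and $\theta I$, with $\theta=c\sqrt k/T$. For the first two rows, take $k=\lfloor T^{(d-1)/(d+1)}\rfloor$. An estimator whose operator norm error is below $\theta/2$ with probability $3/4$ would force $\mathrm{TV}(\mathbb M_0,\mathbb M_{\theta I})\ge1/2$. This proves the last two lower bounds.

For the first row, consider the observable pseudometric
$$\varrho(A',A'')=\frac1T\sum_t\min\{1,\|(A'-A'')X_{t-1}\|\}.$$
By (16), $\mathcal L(\widehat A)\ge\varrho(\widehat A,A)/3$. A volume comparison gives $\mathbb P(\|X_t\|\ge1/2\mid\mathcal F_{t-1})\ge3/4$ for every $K\in\mathcal K$. By the Azuma–Hoeffding inequality, $\varrho(0,\theta I)\ge\theta/4$ with probability $1-o(1)$, uniformly in $K$.

Suppose that $\mathcal L(\widehat A)<\theta/24$ always held with probability at least $3/4$. Choosing whichever of $0$ and $\theta I$ is nearer to $\widehat A$ in $\varrho$ would then be correct with probability at least $3/4-o(1)$ under both mixtures. This contradicts (14). ∎

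## VI. Conclusion

We found the minimax rate, up to logarithms, for identifying a linear system whose noise law is log-concave but otherwise unknown. The known-noise rate $1/T$ is attainable with one output. With $d\ge2$ outputs, the worst-case loss is larger by a factor $T^{(d-1)/(2d+2)}$, even for symmetric uniform noise. One estimator, based on residual dependence tests, attains this rate and automatically improves on it when the level sets of the noise are simple.

The results concern fixed dimensions, and we did not optimize the logarithmic factors. Algorithm 1 is an exhaustive search, and we do not know whether its guarantees can be achieved in polynomial time.
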